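# An Agnostically Learnable Class for Which Co-Training Needs Its Weak Predictor, Assuming Subexponential Obfuscation and DDH

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Mitchell proved that if two views are conditionally independent and the concept class is learnable with classification noise, then unlabeled data can boost any weakly-useful predictor to high accuracy. For linear separators, the predictor was later replaced by a single labeled example. We show that no such improvement holds in general, assuming subexponentially secure indistinguishability obfuscation and decisional Diffie–Hellman (DDH).

For every polynomial $\ell(n)$ we construct a class on $n$-bit views that is agnostically learnable in polynomial time under every distribution. Yet on a family of distributions with perfectly compatible, conditionally independent views, no efficient algorithm finds even a weak predictor from $\ell$ labeled examples and polynomially many unlabeled ones. On the same distributions, $(\lceil\sqrt\ell\rceil+n)^2$ labeled examples alone suffice for exact learning. So when $\ell\gg n^2$, unlabeled data saves a vanishing fraction of the labels. The lower bound holds for any polynomial number of views.

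## 1 INTRODUCTION

In co-training, each example has two descriptions, such as the text of a web page and the text of the links to it. A rough rule for one description supplies noisy labels for the other. Blum and Mitchell [5, Theorem 1] showed that three conditions make this succeed in polynomial time: the views are independent given the label, the class can be learned with classification noise, and a weakly-useful predictor is available at the start.

The third condition looks dispensable. As they observe, under independence the unlabeled distribution essentially determines the target up to negation. Balcan and Blum [1] showed that one label is enough if running time is ignored, and that for linear separators one label is enough in polynomial time. The question is whether the first two conditions always allow co-training to start from a few labels.

We show that they do not, assuming subexponentially secure indistinguishability obfuscation and DDH. For each polynomial $\ell$, our class has three properties.

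1. It is agnostically learnable under every distribution. In particular, it is learnable with noise rate $\eta$ in time polynomial in $n$, $1/\epsilon$ and $1/(1-2\eta)$. The Blum–Mitchell theorem therefore applies, and any inverse-polynomial advantage can be boosted.
2. On certain balanced distributions with conditionally independent views, $\ell$ labels and polynomially many unlabeled examples give an efficient learner only negligible advantage.
3. On those distributions, $(\lceil\sqrt\ell\rceil+n)^2$ labels give the target exactly, with no unlabeled data.

Thus finding the initial predictor can cost almost as many labels as solving the whole problem. The class is artificial. Its purpose is to show what cannot follow from the hypotheses of the theorem.

## 2 THE FORMAL SETTING

Labels are $\pm1$. An example $x=(x_1,\dots,x_q)$ has $q$ views, with $q=2$ in [5]. There are concepts $f_1,\dots,f_q\in C$ such that $f_i(x_i)$ equals the label $y$ for every $i$, and the views are independent given $y$.

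For a hypothesis $h$ with values in $[-1,1]$, write $\mathrm{cor}(h)=\mathbf E[y\,h(x)]$. When labels are balanced, a weakly-useful predictor with parameter $\epsilon$ in the sense of [5] has correlation at least $4\epsilon^2$.

A class is *agnostically learnable* if, for every distribution on labeled points, one can find a Boolean $h$ with $\mathrm{cor}(h)\ge\max_{f\in C}\mathrm{cor}(f)-\epsilon$, with probability $1-\delta$, in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$. The hypothesis need not belong to $C$. Classification noise multiplies all correlations by $1-2\eta$, so agnostic learning implies learning with noise.

### 2.1 CRYPTOGRAPHIC TOOLS

An *indistinguishability obfuscator* $\mathrm{iO}$ is an efficient randomized map on circuits that preserves their functions, and whose outputs on two equivalent circuits of equal size are indistinguishable. *DDH* says that, in a suitable group of prime order $p$, the tuple $(g_1,g_2,g_1^\xi,g_2^{\xi'})$ with random $\xi=\xi'$ is indistinguishable from one with random $\xi\ne\xi'$.

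**Assumption.** For some $c>0$, there are an obfuscator for circuits and a DDH group family against which polynomial-size circuits have advantage at most $2^{-\lambda^c}$, for all large security parameters $\lambda$.

See [14] for a construction of obfuscation. Our basic parameter is $d$, which we take to be large, and "indistinguishable" means with advantage negligible in $d$. Taking $\lambda$ polynomial in $d$ makes the advantage against a primitive smaller than any prescribed $2^{-\mathrm{poly}(d)}$. We fix a group with DDH advantage at most $2^{-6d}$ and $p>2^{d+1}$.

The assumption gives a length-doubling pseudorandom generator $\mathrm{PRG}$, pseudorandom permutations, and puncturable pseudorandom functions $F_K$ (see [18]). A key punctured at a point evaluates $F_K$ everywhere else, while the value at that point remains pseudorandom. We use two further standard tools.

**Lossy encryption** [17]. Take the tuple above as a public key, and encrypt $a$ as
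$$\big(g_1^{\rho_1}g_2^{\rho_2},\ g_1^{\xi\rho_1}g_2^{\xi'\rho_2}g_1^a\big)$$
for random $\rho_1,\rho_2$. Ordinary keys have $\xi=\xi'$. Then $\xi$ recovers $g_1^a$, and multiplying ciphertexts adds plaintexts modulo $p$. *Lossy* keys have $\xi\neq\xi'$, and then the ciphertext is uniform. Vectors and bit strings are encrypted coordinatewise. Malformed encryptions of bits decrypt to $0$.

**Fact 1** [6]. *Let $S_0,S_1$ be randomized circuits on $k$-bit inputs with the same output distribution on each input. The obfuscations of $x\mapsto S_0(x;F_K(x))$ and $x\mapsto S_1(x;F_K(x))$, for random $K$, can be distinguished with advantage at most $O(2^k)$ times the advantage against $\mathrm{iO}$ and $F$.*

The proof switches one input at a time by puncturing $K$ there and hardwiring the output. The fact also applies to a subcircuit of an obfuscated program, since the subcircuit can first be replaced by its own obfuscation. Throughout, circuits being compared are padded to a common size, and exponents are sampled with enough bits that rounding errors can be ignored.

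## 3 AN OVERVIEW AND RELATION TO EARLIER WORK

Each view contains a point $t$, the label multiplied by a pseudorandom sign $b(t)$, and a program. The program reveals $b$ to anyone who submits guesses for $b$ at $M$ distinct points with total correlation at least $\Gamma\sqrt M$. Labels with advantage $\gamma$ reach this threshold when $M$ is about $\Gamma^2/\gamma^2$, which makes the class learnable.

The lower bound faces two difficulties. First, $\gamma$ can be any inverse polynomial, so a program of fixed size must read much longer lists. Second, the views protect each other in a circle. Knowing the signs in one view labels the data and opens the other program, so we cannot disable the programs one at a time.

We disable them together. In the proof only, each example receives a hidden color, shared by its views. We show that the programs can be made to require positive correlation *within every color*, without anyone noticing. We then multiply the signs of each color by a secret bit. Every list accepted by any program now spells out the same secret, and DDH lets us replace the test for this secret by a test that always fails.

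The closest positive results are those of Balcan and Blum [1], and of Blum and Mansour [4], who use one label to co-train homogeneous linear separators under weak dependence, given a margin and centered data. Balcan, Blum and Yang [2] relax independence to expansion but keep an initial predictor. Decatur, Goldreich and Ron [8] showed that efficient supervised learning can need many more labels than inefficient learning. We know of no earlier lower bound on labels for co-training under both the independence and the noise-tolerance hypotheses of [5].

Several of our techniques are borrowed. Ishai et al. [12] combine obfuscation with list decoding to hide a Hamming ball on a fixed set of coordinates. We need to handle coordinates chosen by the user from an exponentially large set, at every scale of correlation. Lemma 2 combines their idea with the polarizing random walk of Chattopadhyay et al. [7]. Lemma 1 follows the principle of Jain and Jin [13] that programs with long inputs can be obfuscated when their equivalence has a short proof. We prove the version we need using ideas from [6, 15, 16, 18]. Hashes that secretly bind a chosen part or function of their input come from [10, 11].

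## 4 MACHINES THAT READ LONG INPUTS

A *machine* is an initial state together with a circuit mapping a state and an input symbol to a new state and an output.

An *invariant* is a predicate on states that holds initially and is preserved by every step from every state satisfying it. A *bisimulation* between two machines is a relation on their states that contains the initial pair, such that related states give equal outputs and related successors on every symbol. Both are always given by polynomial-size circuits.

For example, replacing a subcircuit by an equivalent one gives a bisimilar machine. So does adding registers that do not affect the output, or adding a test whose success follows from an invariant. Our invariants implicitly include the evident bounds on registers and the order of stored indices.

**Lemma 1** *Under the Assumption, for every polynomial $s(d)$ there is an efficient randomized compiler $\mathcal O$ for machines of size at most $s$ with these properties.*

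*(i) Given $\mathcal O(\mathcal A)$, one can run $\mathcal A$ for up to $\Lambda=2^{3d}$ steps, in time $\mathrm{poly}(d)$ per step.*

*(ii) If $\mathcal A_0,\mathcal A_1$ have a bisimulation of size at most $s$, then polynomial-size circuits distinguish $\mathcal O(\mathcal A_0)$ from $\mathcal O(\mathcal A_1)$ with advantage at most $2^{-2d}$, even knowing both machines.*

**Proof.** For each time $j$, derive from $F_K(j)$ two encryption key pairs, two keys for generating encryption coins, and an authentication key $k_j$. A *token* for time $j$ is a pair $e=(e_0,e_1)$ of encrypted $s$-bit strings, called its slots, and a tag $\sigma$. It is valid if $\mathrm{PRG}(\sigma)=\mathrm{PRG}(F_{k_j}(e))$.

For $0\le j<\Lambda$, the circuit $W_j$ takes a token and a symbol $a$. It rejects invalid tokens. Otherwise it decrypts slot 0, performs one step of $\mathcal A$, and returns the output and a token for time $j+1$. The new slots $e'$ hold the new state and zeros, and the new tag is $F_{k_{j+1}}(e')$. Encryption coins are pseudorandom functions of $(e,a)$. The circuit $W_0$ uses the initial state in place of a token.

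Let $\mathcal O(\mathcal A)$ be an obfuscation of $j\mapsto\mathrm{iO}(W_j;F_{K'}(j))$. This gives (i).

The keys for time $j$ occur only in $W_{j-1}$ and $W_j$. By puncturing $K$ and $K'$ and hardwiring these two obfuscations, we may treat those keys and the obfuscation coins as truly random. This justifies two moves.

*(a) If $W_j$ does not decrypt a slot, we may change what $W_{j-1}$ writes there.* Make that slot's public key lossy, apply Fact 1 over the inputs $(e,a)$, and restore the key.

*(b) If all tokens produced by $W_{j-1}$ decrypt into a relation $R$, we may make $W_j$ reject all others.* Go through the strings $e$ in order. If $e$ does not decrypt into $R$, puncture $k_j$ at $e$. The circuit $W_{j-1}$ never needs the missing value, and $W_j$ needs only its image under $\mathrm{PRG}$. Replace that image by a random string. With overwhelming probability no tag is now valid for $e$, so we can reject $e$ explicitly and restore the key.

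Let $R$ be the bisimulation. Starting from $\mathcal O(\mathcal A_0)$, make the following changes.

1. For increasing $j$, use (a) to make $W_{j-1}$ run $\mathcal A_1$ in slot 1.
2. For increasing $j$, use (b) to make $W_j$ reject pairs of states outside $R$.
3. Take every output from $\mathcal A_1$. This leaves each function $W_j$ unchanged.
4. For decreasing $j$, undo step 2.
5. For decreasing $j$, use (a) to make $W_{j-1}$ write zeros in slot 0 and stop reading it.

The result depends only on $\mathcal A_1$. The same result is reached from $\mathcal O(\mathcal A_1)$ with $R$ the identity.

Each intermediate program is specified by a phase and an index, so it has polynomial size. DDH is used $O(\Lambda)$ times. The other primitives are used $O(\Lambda2^{|e|+|a|})$ times, and their security parameters can be chosen afterwards because $e$ does not include the tag. The total advantage is then at most $2^{-2d}$. ∎

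## 5 THE CLASS AND HOW TO LEARN IT

Fix a polynomial $\ell(n)$ and put $\Gamma=\lceil\sqrt\ell\rceil+n$. Here $n$ is a sufficiently large polynomial in $d$ that does not depend on $\ell$.

Choose a pseudorandom function $b=F_K:\{0,1\}^d\to\{\pm1\}$. An *item* is a pair $(t,w)\in\{0,1\}^d\times\{\pm1\}$, and its *value* is $w\,b(t)$. Let $H(t,w)$ be an encryption of a zero vector, with coins given by an independent pseudorandom function of $(t,w)$. The vector has $r+2$ coordinates, where $r$ is the least power of two with $2^r\ge p$. The *hash* of a list is the product of $H$ over its items.

The machine $\mathcal A_b$ reads a query $t^*$ and a number $1\le M\le2^d$. It then reads lists of items, called passes $0,1,\dots,M$, each followed by an end marker. It checks that:

- in each pass the points $t$ are strictly increasing;
- each pass after pass 0 has the same hash as the previous one;
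- pass 0 has $M$ items, whose values sum to at least $\Gamma\sqrt M$.

If a check fails, the machine *dies*: it outputs $\bot$ forever. Otherwise it outputs $b(t^*)$ at the end of pass $M$. All its other outputs are $\bot$. An honest user simply repeats one list. The repetitions are needed only in the lower bound.

Let $P=\mathcal O(\mathcal A_b)$, padded so that a view $(P',t,z)$ with $z\in\{\pm1\}$ has $n$ bits. Define
$$f(P',t,z)=\begin{cases}z\,b(t)&\text{if }P'=P,\\-1&\text{otherwise.}\end{cases}$$
The class $C_\ell$ consists of all concepts obtainable this way. Each has a polynomial-size circuit.

**Theorem 1** *The class $C_\ell$ is agnostically learnable.*

**Proof.** Let $m_1$ be a large constant times $(\Gamma^2+\log(1/\delta))/\epsilon^2$. Draw a first sample of polynomial size $m_0$. Choose $m_0$ so that, with probability $1-\delta$, the sample contains every $P'$ of probability at least $\epsilon$ and every pair $(P',t)$ of probability at least $\delta/m_1^2$.

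For each $P'$ seen, let $T$ be the set of points seen with it. Form two hypotheses, both equal to $-1$ on views with other programs.

For the first, draw $m_1$ fresh examples. From each example $((P',t,z),y)$ with $t\notin T$, form the item $(t,yz)$, and sort these items. On $(P',t^*,z)$, predict $z$ times the answer of $P'$ on this list and the query $t^*$. Predict $-1$ if there is no answer.

For the second, consider the at most $2^{m_0+1}$ functions that equal $z$ times an arbitrary sign at each $t\in T$, and are constant on views with $t\notin T$. Majority votes on a fresh polynomial-size sample find one whose correlation is within $\epsilon$ of the best.

Add the constant $-1$ to these hypotheses, and return the one that does best on a further sample.

Let $f$ be an optimal concept, with program $P$. If $P$ has probability less than $\epsilon$, the constant is within $2\epsilon$ of $f$. Otherwise $P$ was seen. Put
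$$\gamma=\mathbf E\big[y f(x)\,\mathbf 1(P'=P,\ t\notin T)\big].$$
If $\gamma<\epsilon$, the second family contains a function within $\epsilon$ of $f$, since one of the two constants has nonnegative correlation outside $T$. If $\gamma\ge\epsilon$, then with probability $1-2\delta$ the items have distinct points and total value at least $\epsilon m_1/2\ge\Gamma\sqrt{m_1}$. The first hypothesis then equals $f$. Rescaling $\epsilon$ and $\delta$ completes the proof. ∎

## 6 CO-TRAINING WITHOUT A WEAK PREDICTOR

Generate $(b_1,P_1),\dots,(b_q,P_q)$ independently. To draw an example from $\mathcal D$, choose a uniform label $y$ and independent uniform points $t_i$, and set
$$x_i=(P_i,\ t_i,\ y\,b_i(t_i)).$$
Each view determines $y$ through a concept in $C_\ell$, and the views are independent given $y$.

**Theorem 2** *Make the Assumption, and let $\ell$ and $q$ be polynomials in $n$.*

*(i) Suppose a polynomial-size learner receives $\ell$ labeled and polynomially many unlabeled examples from $\mathcal D$, and outputs a circuit $h(x_1,\dots,x_q)\in[-1,1]$. Then $\mathbf E[\mathrm{cor}(h)^2]$ is negligible, where the expectation includes the choice of $\mathcal D$.*

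*(ii) From $(\lceil\sqrt\ell\rceil+n)^2$ labeled examples, all $q$ concepts can be learned exactly in polynomial time, except with negligible probability.*

Before proving the theorem, we build the hidden coloring. The first lemma gives a sign function and an alarm that detects short lists correlated with it. The alarm looks as if it never fires.

**Lemma 2** *Under the Assumption, for some $m=\mathrm{poly}(d)$ one can efficiently sample circuits $G:\{0,1\}^d\to\{\pm1\}$ and $\mathrm{Alarm}$ with these properties.*

*(i) Except with negligible probability, $\mathrm{Alarm}$ fires on every list of distinct points $u_1,\dots,u_m$ and signs $s_1,\dots,s_m$ with $\sum_i s_iG(u_i)>m/d$.*

*(ii) To an observer not given $G$, $\mathrm{iO}(\mathrm{Alarm})$ is indistinguishable from an obfuscated circuit that never fires.*

**Proof.** Take an efficient code $\mathrm{Code}:\{0,1\}^d\to\{\pm1\}^m$ for which all codewords agreeing with a given word in a $\frac12+d^{-11}$ fraction of positions can be listed in polynomial time. A Reed–Solomon code concatenated with a Hadamard code has this property, with $m=\mathrm{poly}(d)$ a perfect square [19].

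Let $\chi:\{0,1\}^d\to\{\pm1\}^m$ be an $m$-wise independent random function. Except with negligible probability,
$$\Big\|\sum_{i=1}^m w_i\chi(u_i)\Big\|_2\le dm\quad\text{for all distinct }u_i\text{ and all }w\in[-1,1]^m.\tag{1}$$
To see this, fix the points and take the $w_i$ to be signs. The coordinates $Z$ of the sum are independent and satisfy $\mathbf E\,e^{Z^2/4m}\le\sqrt2$. So the bound fails with probability at most $2^{m/2}e^{-d^2m/4}$. A union bound over $2^{(d+1)m}$ choices, followed by convexity, gives (1).

*The function.* For $k=1,\dots,d^4$, choose uniform $\sigma_k\in\{0,1\}^d$ and $o_k\in\{\pm1\}^m$. Let $a_k$ be the coordinatewise product of $o_k$ and $\mathrm{Code}(\sigma_k)$. Let $Y_k(u)$ be $\langle\chi(u),a_k\rangle/(d\sqrt m)$, clipped to $[-1,1]$. Define
$$X_0=0,\qquad X_k=X_{k-1}+(1-|X_{k-1}|)\,Y_k,\qquad G=\mathrm{sign}(X_{d^4}),$$
with $\mathrm{sign}(0)=1$. Each $X_k$ lies in $[-1,1]$ and is a rational number of polynomial length.

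Clipping has probability at most $2e^{-d^2/2}$ for each $u$ and $k$. Thus $Y_k(u)$ is symmetric, with second moment at least $1/(2d^2)$. For $D_k=1-|X_k|$ we have
$$D_k\le D_{k-1}\big(1-\mathrm{sign}(X_{k-1})Y_k\big).$$
The average of $\sqrt{1+y}$ and $\sqrt{1-y}$ is at most $1-y^2/8$, so $\mathbf E\sqrt{D_{d^4}(u)}\le e^{-d^2/16}$. By union bounds, except with negligible probability, clipping never occurs and $|G(u)-X_{d^4}(u)|\le1/(2d)$ for every $u$. Assume this and (1).

*Decoding.* Suppose $\sum_i s_iG(u_i)>m/d$. Then $\sum_i s_iX_{d^4}(u_i)>m/(2d)$, so some step $k$ contributes more than $\beta m$, where $\beta=1/(2d^5)$. For that $k$, the vector
$$z=\frac1{d\sqrt m}\sum_i s_iD_{k-1}(u_i)\chi(u_i)$$
satisfies $\langle z,a_k\rangle>\beta m$ and $\|z\|_2^2\le m$. It can be computed from $\chi$ and $a_1,\dots,a_{k-1}$.

Set to zero the coordinates of $z$ exceeding $2/\beta$ in absolute value. This changes the inner product by at most $\beta m/2$. Multiplying by $\beta/2$ gives $z'\in[-1,1]^m$ with $\langle z',a_k\rangle\ge\beta^2m/4$. The vector $z'$ is a convex combination of the at most $m+1$ sign vectors obtained by thresholding it. One of these agrees with $a_k$ in at least a $\frac12+\beta^2/8\ge\frac12+d^{-11}$ fraction of positions. Multiplying each by $o_k$ and decoding therefore gives a list containing $\sigma_k$.

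*The alarm.* Clause $k$ computes this list and fires if some member $\sigma$ has $\mathrm{PRG}(\sigma)=\mathrm{PRG}(\sigma_k)$. Let $\mathrm{Alarm}$ be the OR of the clauses. This gives (i).

For (ii), remove the clauses in decreasing order. In clauses $1,\dots,k$, the string $\sigma_k$ occurs only through $\mathrm{PRG}(\sigma_k)$. Replace this by a random string. Clause $k$ then never fires, except with negligible probability, and can be deleted under $\mathrm{iO}$. ∎

Lemma 2 controls correlations only down to $1/d$. The next lemma reaches order $1/\sqrt M$ on lists of any length $M$. A *monitor* is a polynomial-size component of a machine. It knows $M$, and reads at most $M$ pairs $(j,v_j)$ followed by an end marker. The indices $j\in\{0,1\}^d$ are strictly increasing, and $v_j\in\{0,\pm1\}$.

**Lemma 3** *Let $(G_k,\mathrm{Alarm}_k)$, $k=1,\dots,d$, satisfy the conclusion of Lemma 2(i), and put $\Delta=60d^2m$. There are an efficiently computable $c:\{0,1\}^d\to\{\pm1\}$ and a monitor with these properties.*

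*(i) The inputs to $\mathrm{Alarm}_k$ are computed without using $G_1,\dots,G_k$.*

*(ii) If no alarm fires, then $|\sum_j v_jc(j)|\le\Delta\sqrt M$. After auxiliary registers are added, this follows from an invariant.*

**Proof.** For a binary string $u$ of length at most $d$, put
$$c(u)=\prod_{k:\,u_k=1}G_k(u_1\cdots u_{k-1}),$$
padding the arguments with zeros.

The monitor has stages $d,\dots,1$. Stage $k$ receives pairs $(u,Z)$ with $u\in\{0,1\}^k$ strictly increasing, and stage $d$ receives the input. A stage holds one pair until it learns whether the sibling of that string appears. It thus obtains, for each parent $u$ that occurs, the values $Z_0,Z_1$ of its children, with a missing value taken as zero.

Let $\Theta=\lceil\sqrt M\rceil$. Write $\bar Z=Z$ if $|Z|\le\Theta$, and $\bar Z=0$ otherwise. Stage $k$ sends $(u,\bar Z_0+G_k(u)\bar Z_1)$ to stage $k-1$. Also, for each power $2^e$ in the binary expansion of $|\bar Z_0\bar Z_1|$, it appends $(u,\mathrm{sign}(\bar Z_0\bar Z_1))$ to a buffer $B_{k,e}$. When a buffer has $m$ entries, it is passed to $\mathrm{Alarm}_k$ and emptied. The points in a buffer are distinct because they increase. This gives (i).

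For (ii), keep registers $S_k=\sum Z\,c(u)$ and $V_k=\sum Z^2$ over the pairs received by stage $k$, including a final stage 0. Let $S_k'$ and $V_k'$ be the same sums without the pair being held. While no alarm has fired, the following inequalities are preserved:
$$|S_k'-S_{k-1}|\le V_k'/\Theta,\tag{2}$$
$$V_{k-1}\le\Big(1+\frac1d\Big)V_k'+2\sum_e2^e\sum_{(u,s)\in B_{k,e}}\Big(sG_k(u)-\frac1d\Big).\tag{3}$$

For (2), merging siblings preserves the signed sum, and a discarded value has $|Z|\le Z^2/\Theta$.

For (3), a merge adds $\bar Z_0^2+\bar Z_1^2+2\bar Z_0\bar Z_1G_k(u)$ to the left side. It adds
$$(1+1/d)(Z_0^2+Z_1^2)+2\bar Z_0\bar Z_1G_k(u)-2|\bar Z_0\bar Z_1|/d$$
to the right side, which is at least as much. Emptying a buffer without an alarm removes a nonpositive term from the right side.

We also have $V_d\le M$, and $S_0^2=V_0$ because stage 0 receives at most one pair. At the end no pair is held, so (3) gives $V_{k-1}\le(1+1/d)V_k+4m\Theta^2$. Hence $V_k\le3(M+16dmM)\le51dmM$ for every $k$. By (2),
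$$|S_d|\le\sqrt{51dmM}+51d^2m\sqrt M\le\Delta\sqrt M.\qquad∎$$

**Proof of Theorem 2.** For (ii), take $M=\Gamma^2$ labeled examples. In each view their points are distinct except with negligible probability. They give items of total value $M=\Gamma\sqrt M$, with which $P_i$ evaluates $b_i$ everywhere.

For (i), put $L=\ell+2$, and take $n\ge r\Delta+2$. Consider polynomially many examples, numbered from 0, with the labels of the first $L$ revealed. We show that these data are indistinguishable from data in which the $L$ labels are uniform and independent of everything else.

This suffices. Give the learner the first $\ell$ labeled examples and the unlabeled ones. On the two remaining examples $(x,y)$ and $(x',y')$, the efficiently computable quantity $y\,h(x)\,y'h(x')$ has expectation $\mathbf E[\mathrm{cor}(h)^2]$. With independent labels its expectation is zero.

We make six changes, each in every view. All machines and bisimulations below have size bounded by one polynomial $s(d)$, independent of $\ell$, $q$ and the sample size. This is the bound used in the definition of $P$.

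**Step 1: a common numbering.** Choose independent pseudorandom permutations $\pi_i^{-1}$ of $\{0,1\}^d$, which we identify with $\{0,\dots,2^d-1\}$. Use $t_i=\pi_i^{-1}(j)$ in example $j$. This is indistinguishable from using uniform points, because the programs do not yet contain the permutations. In view $i$, call $\pi_i(t)$ the *rank* of an item $(t,w)$.

**Step 2: monitors.** Give each machine a threshold $\theta$, initially $-1$. During each of passes $1,\dots,M$, it keeps a *candidate*, the item of least rank above $\theta$ seen so far. At the end of the pass it *selects* the candidate, if there is one, and sets $\theta$ to its rank. The selected ranks strictly increase. These registers do not affect the output.

Take $\log_2r$ independent copies of the circuits in Lemma 3, giving functions $c_1,\dots,c_{\log r}$. Use the same copies in all views. Ranks below $L$ have *color* $0$. Any other rank $j$ has color $(c_1(j),\dots,c_{\log r}(j))$.

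For each nonempty $I\subseteq\{1,\dots,\log r\}$ with largest element $a$, attach a monitor for $c_a$. When an item of rank $j$ and value $v$ is selected, feed this monitor
$$\Big(j,\ v\,\mathbf 1[j\ge L]\prod_{a'\in I\setminus\{a\}}c_{a'}(j)\Big).$$
The monitors finish just before the machine's final output. The machine dies if any alarm fires.

To justify this change, install the stages for increasing $a$ and, for each $a$, in the order $k=d,\dots,1$. Treat all views and all sets $I$ with largest element $a$ together. First add the stage with an obfuscated alarm that never fires, which Lemma 1 permits. By Lemma 3(i), the corresponding $G_k$ is not yet needed anywhere. Lemma 2(ii) therefore lets us substitute the true alarm. From now on, assume that all copies satisfy Lemma 2(i).

**Step 3: tying the passes together.** The passes may contain different lists with equal hashes, so we must relate the selected items to pass 0. For an item, let $\varphi\in\mathbb Z^{r+2}$ have a *count* coordinate equal to 1, the item's value in the coordinate of its color, and zeros elsewhere. Add four registers:

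- $\Phi$, the sum of $\varphi$ over pass 0;
- $\Psi$, the sum over the selected items;
- $U$, the sum over items of the current pass with rank above $\theta$, other than the candidate;
- $U^\circ$, the final $U$ of the previous pass, or $\Phi$ if that was pass 0.

When there is no candidate, $U=0$ and we put $\varphi(\mathrm{cand})=0$. In each register, no coordinate exceeds the count in absolute value.

We want the machine to die at the end of any of passes $1,\dots,M$ unless
$$U+\varphi(\mathrm{cand})=U^\circ.\tag{4}$$
For $\tau=-1,0,\dots,2^d-1$ in turn, we add this test to the passes with $\theta=\tau$.

First make $H$ encrypt $\varphi_\tau=\varphi\cdot\mathbf 1[\text{rank}>\tau]$. The machine holds no decryption key for $H$, so we can make the public key lossy, apply Fact 1, and restore the key. Let $X$ and $X^\circ$ be the vectors encrypted by the running hash and by the previous pass's hash. Consider these conditions, with equalities modulo $p$:

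- In pass 0, if $\tau=-1$ then $X=\Phi$.
- In later passes, if $\theta\le\tau$ and the candidate is absent or has rank at least $\tau$, then $X=U+\varphi_\tau(\mathrm{cand})$.
- In later passes, if $\theta=\tau$ then $X^\circ=U^\circ$.

They can be checked using the decryption key, and they form an invariant. The first is immediate. For the second, a new item's rank differs from the candidate's because points strictly increase. So whenever the premise holds after an item is read, any item just added to $U$ has rank above $\tau$, and both sides change equally. The third follows from the first two when a pass ends.

If $\theta=\tau$ and the hashes agree, the invariant gives (4) modulo $p$. Both sides have coordinates bounded by $2^d$, so (4) holds over the integers. Lemma 1 therefore lets us add the test.

After the last $\tau$, return $H$ to encrypting zeros. The total cost of this step is $O(2^d\cdot2^{-2d})$ per view.

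**Step 4: every color must be positive.** With (4) in place, the following is an invariant of a living machine: after pass $k$, we have $\Phi=\Psi+U^\circ$ and $U^\circ$ has count $M-k$. Indeed, a positive count and (4) force a candidate to exist. After pass $M$ we get $U^\circ=0$, and so $\Psi=\Phi$.

Suppose the machine reaches its final output. Since selected ranks increase, at most $\min(L,\theta+1)$ selected items have color 0 at any time. Hence $|\Phi_0|\le\min(L,M)\le\sqrt{LM}$. For each $I$, put
$$T_I=\sum_{\omega\ne0}\Phi_\omega\prod_{a\in I}\omega_a,$$
where $\omega$ ranges over colors. The check on pass 0 gives
$$T_\emptyset\ge(\Gamma-\sqrt L)\sqrt M\ge r\Delta\sqrt M.$$
For nonempty $I$, the register $S_d$ of the corresponding monitor always equals the same linear function of $\Psi$. So Lemma 3 gives $|T_I|\le\Delta\sqrt M$. By Fourier inversion, every nonzero color satisfies
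$$\Phi_\omega=\frac1r\sum_IT_I\prod_{a\in I}\omega_a>0.$$

All of this follows from invariants. We may therefore make the machine die at the end of pass 0 unless $\Phi_\omega>0$ for every $\omega\ne0$. The bisimulation relates each state satisfying the invariants to itself, except that a state which has failed the new test is related to the dead state.

**Step 5: a common secret.** Choose $\alpha$ uniformly in $\mathbb Z_p$. Write its binary expansion as $r$ signs $\alpha_\omega$ indexed by the nonzero colors, and put $\alpha_0=1$. In both the programs and the data, replace $b_i=F_{K_i}$ by
$$b_i(t)=F_{K_i}(t)\,\alpha_{\mathrm{color}(\pi_i(t))}.$$
The whole experiment can be run from an obfuscation of $b_i$, and a uniform sign times a fixed sign is uniform. So Fact 1 justifies this change.

The last coordinate of view $i$ in example $j$ is now $y_j'F_{K_i}(t_i)$, where $y'_j=y_j\alpha_{\mathrm{color}(j)}$ is the same in every view. The signs $y'_j$ are uniform and independent of $\alpha$, and $y'_j=y_j$ for each revealed label. Thus everything except the programs can be generated without $\alpha$.

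**Step 6: disabling the programs.** In pass 0, let machine $i$ sum $wF_{K_i}(t)$ over each color, in place of $w\,b_i(t)$. It obtains the numbers $\alpha_\omega\Phi_\omega$ without using $\alpha$. The test of Step 4 passes exactly when, for $\omega\neq 0$, these numbers are nonzero and their signs spell $\alpha$.

So let the machine store only $g_1,g_2$ and the pair $(g_1^\alpha,g_2^\alpha)$ in place of $\alpha$. At the end of pass 0 it reads an integer $\alpha'$ from the signs. It dies unless these $r$ sums are nonzero, $\alpha'<p$, and $(g_1^{\alpha'},g_2^{\alpha'})$ equals the stored pair. If it survives, then $\alpha'=\alpha$. It recovers $\Phi$, performs the check on pass 0, and continues as before using $\alpha'$. This machine is bisimilar to the previous one.

The secret now occurs in the entire experiment only through the stored pair. By DDH, replace that pair in all views by one with unequal exponents. No $\alpha'$ passes, so every machine dies by the end of pass 0. By Lemma 1, replace each by the machine that always outputs $\bot$.

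The keys $K_i$ now occur only in the signs $y_j'F_{K_i}(t_i)$, at distinct points $t_i$. Replacing each $F_{K_i}$ by a random function makes the labels independent of everything else. ∎

### 6.1 A CONSEQUENCE FOR STATISTICAL QUERIES

Blum and Mitchell point to statistical query algorithms as a source of noise-tolerant learners. Our class has no such algorithm.

**Corollary 1** *Under the Assumption, no polynomial-time statistical query algorithm with efficiently computable queries and inverse-polynomial tolerance weakly learns $C_\ell$, even if it also receives unlabeled examples.*

**Proof.** Run the algorithm on one view of $\mathcal D$. Answer each query $\psi(x,y)\in[-1,1]$ from unlabeled data, as if $y$ were an independent fair sign. Apart from sampling error, the answer is wrong by the correlation of $(\psi(x,1)-\psi(x,-1))/2$. The simulation uses no labels, so Theorem 2 applies to every query and to the final hypothesis. With high probability all answers are within tolerance, and the hypothesis has less than any given inverse-polynomial advantage. ∎

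This separation is computational. Those of Blum, Kalai and Wasserman [3] and Feldman [9] are unconditional. However, the learner in the first is not polynomial in $1/(1-2\eta)$, and the lower bound in the second does not give the algorithm unlabeled examples.

## 7 CONCLUSIONS AND OPEN QUESTIONS

Under subexponential obfuscation and DDH, the weak predictor in the Blum–Mitchell theorem cannot be replaced by any fixed polynomial number of labels. This remains true if noise tolerance is strengthened to agnostic learnability, and two views to polynomially many. For $\ell\gg n^2$, the number of labels an efficient learner needs on our distributions is the same with and without unlabeled data, up to a factor $1+o(1)$.

Our examples carry obfuscated programs. It would be interesting to obtain the same behavior from a weaker assumption, or for a natural class. It also remains open to characterize the noise-tolerant classes that, like linear separators, can be co-trained from a single label.
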